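\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ep}{\mbox{\scriptsize\textcircled{$\dagger$}}}
\newcommand{\rg}{\mathscr{R}}
\newcommand{\nl}{\mathscr{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DR}{\mathbb{DR}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\diag}{diag}

\title{Cline Chains and the Dual Core-EP Generalized Inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cline's method reduces a real matrix of index $m$ to an invertible one in $m$ steps, each replacing a product $FG$ by $GF$. The core-EP inverse can then be read from the factors. We study this method for real dual matrices, allowing arbitrary rectangular factors. When the standard part has index $m$, an invertible matrix can be reached exactly when $m$ real traces vanish, and it can then be reached without increasing the order. Suppose that these traces vanish and that the dual core-EP generalized inverse (DCEPGI) exists. If larger intermediate matrices are allowed, we prove that $6\lceil m/2\rceil-1$ steps suffice for $m\ge1$, whatever the order of the matrix. For each $m\ge2$, some such matrices need at least $4\lfloor m/2\rfloor+1$ steps. Hence the worst case at index two is exactly five steps. The upper bound is a case of a general result: two strong shift equivalent dual matrices of dual index at most $2h$, where $h\ge1$, are joined in $6h-1$ steps.
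\end{abstract}

\section{Introduction}\label{sec1}

A dual matrix has the form $\wh A=A+\epsilon B$, where $A$ and $B$ are real and $\epsilon^2=0$. Such matrices describe screw motions and first-order variations of linear maps, and their generalized inverses are used to solve dual linear systems. Many constructions for real matrices need extra hypotheses in this setting.

Zhong and Zhang \cite{ZZ} studied the dual Drazin inverse. Wang et al.\ \cite{WLJL} used the dual core-nilpotent decomposition to describe a weak version of it that always exists. Sitha, Sahoo and Thome \cite{SST} carried the core-EP inverse \cite{PM} and the core-EP decomposition \cite{W} over to dual matrices. They characterized the existence of the DCEPGI and expressed it through the invertible block of the decomposition.

For a real matrix, this block can be found up to similarity by the method of Cline \cite{C}. One takes a full-rank factorization $A=F_1G_1$, factors $G_1F_1=F_2G_2$ in the same way, and continues. An invertible matrix appears after $\Ind(A)$ steps, and the factors give the Drazin inverse and the core-EP inverse; see \cite{C,FR}. Dual matrices, however, need not have full-rank factorizations \cite{WCL}. Example~\ref{ex2} shows that this can happen even when the DCEPGI exists. We therefore allow arbitrary factors and ask the following question.
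\begin{quote}
\emph{When can the core of a dual matrix be reached by exchanging factors, and is the number of exchanges still controlled by the index alone?}
\end{quote}

The relation generated by $FG\sim GF$ is the strong shift equivalence of Williams \cite{Wi}. The closest earlier work is that of Boyle and Schmieding \cite{BS}. Over any ring, they classify the strong shift equivalence classes inside a shift equivalence class by a quotient of the group $NK_1$. This is the whole group for invertible or nilpotent matrices. For the dual numbers, $NK_1$ is detected by the determinant, so the \emph{existence} criteria below are special cases of their theory. That classification does not bound the number of exchanges. To our knowledge, the bounds proved here are new.

Write $m=\Ind(A)$ and assume $m\ge1$. The main contributions are as follows.
\begin{itemize}
\item We give an elementary algorithm that reaches the core whenever this is possible, namely when $\tr((I-AA^D)A^jB)=0$ for $0\le j<m$. It never increases the order and takes at most $2(n-\rank A^m)-m$ steps for an $n\times n$ matrix (Theorem~\ref{thm:term}).
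\item We prove that two strong shift equivalent dual matrices of dual index at most $2h$, with $h\ge1$, are joined in $6h-1$ steps. This bound does not depend on their orders, but the intermediate matrices may be larger (Theorem~\ref{thm:main}).
\item Consequently, if the traces vanish and the DCEPGI exists, then it is obtained from at most $6\lceil m/2\rceil-1$ factorizations (Corollary~\ref{cor:cep}).
\item For every $m\ge2$, some matrices satisfying these two hypotheses need at least $4\lfloor m/2\rfloor+1$ factorizations (Theorem~\ref{thm:lower}). The two bounds agree for $m=2$. For $m\ge3$ they differ by a factor tending to $3/2$, and we do not determine the exact worst case.
\end{itemize}

Section~\ref{sec2} collects notation and known facts. Section~\ref{sec3} introduces Cline chains and decides when they exist. Section~\ref{sec4} constructs short chains, and Section~\ref{sec5} proves the lower bound. Section~\ref{sec6} lists some remaining problems.

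\section{Preliminary results}\label{sec2}

The set of real dual $p\times q$ matrices is denoted by $\DR^{p\times q}$. The symbols $\rg$ and $\nl$ denote range and null space, and $J_m$ is the nilpotent Jordan block of order $m$. Matrices with no rows or no columns are allowed. The $0\times0$ matrix, called the empty matrix, is invertible and has index $0$. If the standard part of $\wh F$ has full column rank, we put $\wh F^{\dagger}=(\wh F^T\wh F)^{-1}\wh F^T$.

\begin{definition}[\cite{SST}]
Let $\wh A=A+\epsilon B\in\DR^{n\times n}$ with $\Ind(A)=m$. The DCEPGI $\wh A^{\ep}$ is a dual matrix $\wh X$ such that
\[
(\wh A\wh X)^T=\wh A\wh X,\qquad \wh A\wh X^2=\wh X,\qquad \wh X\wh A^{m+1}=\wh A^m .
\]
\end{definition}
Such a matrix is unique when it exists \cite[Theorem 3.2]{SST}. The next two lemmas are known in substance; see \cite[Lemma 2.5]{WLJL} and \cite[Sections 3 and 4]{SST}. We include their short proofs.

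\begin{lemma}\label{lem:dec}
Consider $\wh A=A+\epsilon B\in\DR^{n\times n}$ with $\Ind(A)=m$. There is an invertible dual matrix $\wh P$ such that
\begin{equation}\label{eq:dec}
\wh P^{-1}\wh A\wh P=\wh C\oplus\wh N,
\end{equation}
where $\wh C$ is invertible and the standard part of $\wh N$ is nilpotent of index $m$.
\end{lemma}
\begin{proof}
Write $P^{-1}AP=C\oplus N$ with $C$ invertible and $N$ nilpotent, and let
$P^{-1}BP=\left[\begin{smallmatrix}B_1&B_2\\B_3&B_4\end{smallmatrix}\right]$.
Since $C$ and $N$ have disjoint spectra, we can solve $CK_2-K_2N=-B_2$ and $NK_3-K_3C=-B_3$. Take
$\wh P=P\left(I+\epsilon\left[\begin{smallmatrix}O&K_2\\K_3&O\end{smallmatrix}\right]\right)$.
Then $\wh C=C+\epsilon B_1$ and $\wh N=N+\epsilon B_4$.
\end{proof}

We call $\wh C$ the \emph{core} of $\wh A$. It represents $\wh A$ on $\rg(\wh A^j)$ for large $j$, so it is determined up to similarity. In particular, it is similar to the invertible block of the dual core-EP decomposition. The \emph{dual index} of $\wh A$ is the least $k$ with $\wh N^k=O$, and $m\le k\le2m$. For $j\ge0$ put
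\[
\tau_j(\wh A)=\tr\big((I-AA^D)A^jB\big)=\tr(N^jB_4).
\]
These numbers vanish for $j\ge m$, and
\begin{equation}\label{eq:tau}
\tr\wh N^{j+1}=(j+1)\,\epsilon\,\tau_j(\wh A).
\end{equation}

\begin{lemma}\label{lem:cep}
Consider $\wh A=A+\epsilon B$ with $\Ind(A)=m$.
\begin{enumerate}
\item[\rm(i)] Suppose that $\wh A\wh F=\wh F\wh T$, where $\wh T$ is invertible and the standard part of $\wh F$ has full column rank. If $\rg(\wh A^m)\subseteq\rg(\wh F)$, then $\wh A^{\ep}=\wh F\wh T^{-1}\wh F^{\dagger}$.
\item[\rm(ii)] $\wh A^{\ep}$ exists if and only if $\wh N^m=O$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $\wh X=\wh F\wh T^{-1}\wh F^\dagger$. Then $\wh A\wh X=\wh F\wh F^\dagger$ is symmetric and $\wh A\wh X^2=\wh X$. Writing $\wh A^m=\wh F\wh Q$, we obtain $\wh X\wh A^{m+1}=\wh X\wh F\wh T\wh Q=\wh A^m$.

(ii) If $\wh N^m=O$, apply (i) to the columns of $\wh P$ that correspond to $\wh C$. Conversely, $\wh X\wh A^{m+1}=\wh A^m$ gives $\wh N^m=\wh Y\wh N^{m+1}$ for some $\wh Y$. Iterating this identity gives $\wh N^m=O$.
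\end{proof}

The following result is used only in Section~\ref{sec5}. It says that the preprojective algebra of type $\mathbb A_4$ has finite representation type.

\begin{lemma}[{\cite[Proposition 3.3]{GLS}}]\label{lem:finite}
Consider systems of finite-dimensional complex spaces $V_0,\dots,V_3$ and linear maps $F_i\colon V_i\to V_{i-1}$, $G_i\colon V_{i-1}\to V_i$ $(1\le i\le3)$ satisfying
\[
F_1G_1=O,\qquad G_1F_1=F_2G_2,\qquad G_2F_2=F_3G_3,\qquad G_3F_3=O .
\]
Up to isomorphism, only finitely many such systems are indecomposable.
\end{lemma}

\section{Cline chains of dual matrices}\label{sec3}

In this section we show that every terminating sequence of factorizations yields the DCEPGI, when the latter exists. We then decide when there is such a sequence.

\begin{definition}
A \emph{chain} of length $\ell$ from $\wh A_0$ to $\wh A_\ell$ consists of rectangular dual matrices $\wh F_i,\wh G_i$ such that
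\[
\wh A_{i-1}=\wh F_i\wh G_i,\qquad \wh A_i=\wh G_i\wh F_i\qquad(1\le i\le\ell).
\]
It is a \emph{Cline chain} of $\wh A_0$ if $\wh A_\ell$ is invertible. The least length of a Cline chain of $\wh A$ is denoted by $c(\wh A)$, with $c(\wh A)=\infty$ if there is none.
\end{definition}

Chains can be reversed and concatenated. They can be lengthened by the idle step $(\wh A_\ell,I)$, and chains of equal length can be added as direct sums. A similarity at either end can be absorbed into the adjacent pair of factors. With $\wh F=\wh F_1\cdots\wh F_\ell$ and $\wh G=\wh G_\ell\cdots\wh G_1$, induction gives
\begin{equation}\label{eq:se}
\wh A_0\wh F=\wh F\wh A_\ell,\qquad \wh F\wh G=\wh A_0^{\,\ell},\qquad \wh G\wh F=\wh A_\ell^{\,\ell}.
\end{equation}

\begin{lemma}\label{lem:inv}
Suppose that a chain of length $\ell$ joins $\wh A$ to $\wh A'$. Then their cores are similar, their nilpotent blocks in \eqref{eq:dec} are joined by a chain of length $\ell$, and $\tau_j(\wh A)=\tau_j(\wh A')$ for all $j$.
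\end{lemma}
\begin{proof}
It suffices to treat $\wh A=\wh F\wh G$ and $\wh A'=\wh G\wh F$. Both factors intertwine $\wh A$ and $\wh A'$, so they respect the ranges and null spaces of high powers. Hence they are block diagonal with respect to \eqref{eq:dec}. Their core blocks have invertible products in both orders, and so give a similarity of the cores. The other blocks give a step between $\wh N$ and $\wh N'$. Thus $\tr\wh N^{j+1}=\tr(\wh N')^{j+1}$, and \eqref{eq:tau} applies.
\end{proof}

Together with \eqref{eq:se}, this shows that $c(\wh A)$ is at least the dual index of $\wh A$.

\begin{theorem}\label{thm:formula}
Consider a Cline chain of $\wh A$ of length $\ell$, and put $\wh F=\wh F_1\cdots\wh F_\ell$. If $\wh A^{\ep}$ exists, then
\begin{equation}\label{eq:formula}
\wh A^{\ep}=\wh F\,\wh A_\ell^{-1}\,(\wh F^T\wh F)^{-1}\wh F^T .
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:se}, $\wh G\wh F$ is invertible, so the standard part of $\wh F$ has full column rank. Since $\wh N^m=O$, we have $\rg(\wh A^m)=\rg(\wh A^{m+\ell})\subseteq\rg(\wh F)$. Now apply Lemma~\ref{lem:cep}(i).
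\end{proof}

\begin{theorem}\label{thm:term}
Consider $\wh A=A+\epsilon B\in\DR^{n\times n}$ with $\Ind(A)=m\ge1$, and put $\nu=n-\rank A^m$. Then the following are equivalent:
\begin{enumerate}
\item[\rm(i)] $\wh A$ has a Cline chain;
\item[\rm(ii)] $\tau_j(\wh A)=0$ for $0\le j<m$;
\item[\rm(iii)] $\wh A$ has a Cline chain of length at most $2\nu-m$ along which the order never increases.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Lemma~\ref{lem:inv}.

(ii)$\Rightarrow$(iii): By \eqref{eq:dec} we may assume that $\wh A=N+\epsilon B$, with $N$ nilpotent of order $\nu\ge1$ and index $m$. We find a step that lowers $2\nu-m$ without increasing $\nu$. This suffices, because steps preserve (ii) and nilpotency, and $2\nu-m>0$ unless the matrix is empty.

The range of $N^{m-1}B$ lies in $\nl(N)$. Hence its restriction $\theta$ to $\nl(N)$ has trace $\tau_{m-1}(\wh A)=0$.

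\emph{Case 1: $\theta=0$.} The nonzero matrix $N^{m-1}$ annihilates $\rg(N)+B\nl(N)$. So the map $\nl(N)\to\R^\nu/\rg(N)$ induced by $B$ is not onto. The two spaces have the same dimension, so there are $0\ne v\in\nl(N)$ and $v'$ with $Bv+Nv'=0$. This means $\wh A(v+\epsilon v')=0$. In a dual basis starting with $v+\epsilon v'$,
\[
\wh A=\begin{bmatrix}0&\wh w\\0&\wh A_1\end{bmatrix}
=\begin{bmatrix}\wh w\\ \wh A_1\end{bmatrix}\begin{bmatrix}0&I\end{bmatrix}.
\]
Exchanging the factors gives $\wh A_1$, of order $\nu-1$. Its standard part is induced by $N$ on $\R^\nu/\R v$, and so has index at least $m-1$.

\emph{Case 2: $\theta\ne0$.} A nonzero map of trace zero is not scalar. Hence some $v\in\nl(N)$ satisfies $N^{m-1}Bv\notin\R v$. In a real basis starting with $v$, the first column of $\wh A$ is $\epsilon Bv$. Thus $\wh A=\wh F\wh G$, where $\wh G=\diag(\epsilon,I)$ and $\wh F$ is $\wh A$ with its first column replaced by $Bv$.

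Let $N_1$ be the standard part of $\wh G\wh F$ and put $Q=\diag(0,I)$. Then $N_1v=QBv$ and $N_1Q=QN$, so
\[
N_1^mv=QN^{m-1}Bv\ne0 .
\]
The order is unchanged and the index is at least $m+1$.
\end{proof}

\begin{example}\label{ex1}
Neither of the two existence conditions implies the other. The matrix $J_2\oplus[\epsilon]$ has DCEPGI $O$, but $\tau_0=1$, so it has no Cline chain. The matrix $\diag(\epsilon,-\epsilon)$ has a Cline chain but no DCEPGI.
\end{example}

\begin{example}\label{ex2}
Let
\[
\wh A=\begin{bmatrix}1&0&0&0&0\\0&0&1&0&0\\0&0&0&0&0\\1&0&0&0&\epsilon\\0&0&0&\epsilon&0\end{bmatrix}
=\begin{bmatrix}1&0&0&0\\0&1&0&0\\0&0&0&0\\0&0&1&0\\0&0&0&\epsilon\end{bmatrix}
\begin{bmatrix}1&0&0&0&0\\0&0&1&0&0\\1&0&0&0&\epsilon\\0&0&0&1&0\end{bmatrix}=\wh F_1\wh G_1 .
\]
Here $m=2$ and $\wh A^2=\wh f e_1^T$ with $\wh f=(1,0,0,1,\epsilon)^T$, so the DCEPGI exists. Since $Ae_4=0$ and $Be_4\notin\rg(A)$, the matrix has no dual Moore--Penrose inverse, and hence no full-rank factorization. Nevertheless, $\wh G_1\wh F_1$ is real, and two ordinary steps finish the chain:
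\[
\wh G_1\wh F_1=\begin{bmatrix}1&0\\0&0\\1&0\\0&1\end{bmatrix}\begin{bmatrix}1&0&0&0\\0&0&1&0\end{bmatrix},
\qquad
\wh A_2=\begin{bmatrix}1\\1\end{bmatrix}\begin{bmatrix}1&0\end{bmatrix},
\qquad \wh A_3=[1].
\]
We have $\wh F_1\wh F_2\wh F_3=\wh f$, and \eqref{eq:formula} gives $\wh A^{\ep}=\frac12\wh f\wh f^{\,T}$.
\end{example}

\section{Chains of bounded length}\label{sec4}

The bound in Theorem~\ref{thm:term} grows with the order of the matrix. In this section we remove that dependence. We choose the standard parts of all the factors first, in such a way that the linear equations for their infinitesimal parts are solvable.

A \emph{real chain} is a chain of real linear maps $F_i\colon V_i\to V_{i-1}$ and $G_i\colon V_{i-1}\to V_i$. These are the data used by Kraft and Procesi \cite{KP} in their study of nilpotent orbits. An \emph{endomorphism} of a real chain is a tuple of linear maps $Z_i\colon V_i\to V_i$ with
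\[
Z_{i-1}F_i=F_iZ_i,\qquad Z_iG_i=G_iZ_{i-1}\qquad(1\le i\le \ell).
\]
For every polynomial $q$, the tuple $(q(A_i))_i$ is an endomorphism. The next lemma is the usual duality for the linearized moment map of a quiver; compare \cite{CB}.

\begin{lemma}\label{lem:lift}
Consider a real chain of length $\ell\ge1$ from $A_0$ to $A_\ell$. It is the standard part of a chain from $A_0+\epsilon B$ to $A_\ell+\epsilon B'$ if and only if $\tr(BZ_0)=\tr(B'Z_\ell)$ for every endomorphism $Z$.
\end{lemma}
\begin{proof}
For unknown infinitesimal parts $F_i',G_i'$, put
\begin{equation}\label{eq:psi}
\Psi_i=(F'_{i+1}G_{i+1}+F_{i+1}G'_{i+1})-(G'_iF_i+G_iF'_i)\qquad(0\le i\le\ell),
\end{equation}
omitting terms whose subscripts lie outside $1,\dots,\ell$. The equations to be solved are $(\Psi_0,\dots,\Psi_\ell)=(B,O,\dots,O,-B')$. For arbitrary maps $Z_i$,
\begin{equation}\label{eq:pair}
\sum_{i=0}^{\ell}\tr(\Psi_iZ_i)=\sum_{i=1}^{\ell}\Big(\tr F_i'(G_iZ_{i-1}-Z_iG_i)+\tr G_i'(Z_{i-1}F_i-F_iZ_i)\Big).
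\end{equation}
So, under the trace pairing, the annihilator of the range of $(F',G')\mapsto\Psi$ is exactly the space of endomorphisms. The assertion follows.
\end{proof}

We therefore need a short real chain with few endomorphisms. It will be glued from two halves. Fix $h\ge1$ and put $\mathcal O=\R[x]/(x^h)$.

\begin{lemma}\label{lem:half}
Let $N$ be a real nilpotent matrix with Jordan blocks of orders $a_1,\dots,a_r$, where $0\le a_j\le2h$ and blocks of order $0$ are allowed. Let $W$ be a free $\mathcal O$-module with a finite basis $\mathcal B_1\sqcup\mathcal B_2\sqcup\mathcal B_3$, where $|\mathcal B_1|=r$. Put $L=3h-1$ if all $a_j\ge1$, and $L=3h$ otherwise.

Then there is a real chain of length $L$ from $N$ to multiplication by $x$ on $W$, with $\dim V_i\le 3h\rank_{\mathcal O}W$, such that every endomorphism $Z$ has the following properties.
\begin{enumerate}
\item[\rm(i)] $Z_L$ is $\mathcal O$-linear and preserves the submodules spanned by $\mathcal B_1\cup\mathcal B_3$ and by $\mathcal B_2\cup\mathcal B_3$.
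\item[\rm(ii)] If $Z_L$ is multiplication by a polynomial $q(x)$, then $\tr(BZ_0)=\tr(Bq(N))$ for every $B$ such that $(N+\epsilon B)^{2h}=O$.
\end{enumerate}
\end{lemma}
\begin{proof}
For integers $\alpha\le\beta$, write $[\alpha,\beta)=x^\alpha\R[x]/x^\beta\R[x]$. Let $\alpha_i\le\beta_i$ be two integer sequences with all increments in $\{0,1\}$. They define a real chain with $V_i=[\alpha_i,\beta_i)$, in which $F_i$ is induced by inclusion and $G_i$ by multiplication by $x$. Every $A_i$ is then multiplication by $x$.

Put $p=L-h$, $u_j=-\lfloor a_j/2\rfloor$ and $v_j=\lceil a_j/2\rceil$. Then
\[
-p\le-h\le u_j\le0\le v_j\le h,\qquad p+v_j\ge2h .
\]
We take the direct sum of one chain for each basis element of $W$, according to the following table.
\[
\begin{array}{c|cc|ccc}
\text{element}&\alpha_i&\beta_i&V_0&V_p&V_L\\ \hline
j\text{th of }\mathcal B_1&\max(u_j,i-p)&\min(i+v_j,2h)&[u_j,v_j)&[0,2h)&[h,2h)\\
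\text{of }\mathcal B_2&h&\max(h,i-p+h)&0&0&[h,2h)\\
\text{of }\mathcal B_3&\max(0,i-p)&\max(0,i-p+h)&0&[0,h)&[h,2h)
\end{array}
\]
Always $0\le\beta_i-\alpha_i\le3h$. Since $[h,2h)\cong\mathcal O$, we may identify $V_L$ with $W$. Since $v_j-u_j=a_j$, we may identify multiplication by $x$ on $V_0$ with $N$. The class $g_j$ of $x^{u_j}$ then generates the $j$th Jordan block.

(i) The map $Z_L$ commutes with $G_LF_L=x$. It also preserves the range of $G_L\cdots G_{p+1}\colon V_p\to V_L$ and the null space of $F_{p+1}\cdots F_L\colon V_L\to V_p$. By the table, these are the spans of $\mathcal B_1\cup\mathcal B_3$ and $\mathcal B_2\cup\mathcal B_3$, respectively.

(ii) After subtracting $(q(A_i))_i$, we may assume that $Z_L=O$, and we must show that $\tr(BZ_0)=0$. Fix $j$ and put $i=p+u_j$. Let $\xi\in V_i$ be the class of $x^{u_j}$ in the $j$th summand, so that $F_1\cdots F_i\xi=g_j$. For $1\le l\le r$, let the Laurent polynomial $y_l$ represent the component of $Z_i\xi$ in the $l$th summand from $\mathcal B_1$.

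The map $G_L\cdots G_{i+1}$ is multiplication by $x^{h-u_j}$, and it annihilates $Z_i\xi$ because $Z_L=O$. Hence $y_l\in x^{h+u_j}\R[x]$. Applying $F_1\cdots F_i$ to $Z_i\xi$, we see that $Z_0g_j$ is a linear combination of vectors $N^eg_l$ with
\[
e\ \ge\ h+u_j-u_l\ \ge\ \tfrac12\big((2h-a_j)+a_l-1\big).
\]
As $e$ is an integer, $e\ge\min(2h-a_j,a_l)$. Terms with $e\ge a_l$ vanish, so only terms with $e\ge2h-a_j$ remain.

Since $Z_0$ commutes with $N$, it is therefore a linear combination of maps $\Phi$ of the following kind. For some $j$, $l$ and $e\ge2h-a_j$, the map $\Phi$ sends $N^dg_j$ to $N^{d+e}g_l$ for $0\le d<a_j$, and it vanishes on the other Jordan blocks. Let $Y$ send $N^{a_j-1}g_j$ to $N^{e-2h+a_j}g_l$ and all other Jordan basis vectors to $0$. Evaluation on the Jordan basis gives
\[
\Phi=\sum_{s=0}^{2h-1}N^sYN^{2h-1-s}.
\]
Hence $\tr(B\Phi)=\tr(SY)$, where $S=\sum_{s=0}^{2h-1}N^{2h-1-s}BN^s$ is the infinitesimal part of $(N+\epsilon B)^{2h}$. By hypothesis $S=O$, and so $\tr(BZ_0)=0$.
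\end{proof}

\begin{theorem}\label{thm:main}
Consider $\wh A\in\DR^{n\times n}$ and $\wh A'\in\DR^{n'\times n'}$, both of dual index at most $2h$, where $h\ge1$. Then the following are equivalent:
\begin{enumerate}
\item[\rm(i)] $\wh A$ and $\wh A'$ are joined by a chain;
\item[\rm(ii)] their cores are similar, and $\tau_j(\wh A)=\tau_j(\wh A')$ for all $j\ge0$;
\item[\rm(iii)] they are joined by a chain of length $6h-1$ in which every $\wh A_i$ has order at most $6h\max(n,n')$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:inv}, only (ii)$\Rightarrow$(iii) needs proof. After similarities, the two cores are equal and can be carried along by idle steps. It remains to join the nilpotent blocks $N+\epsilon B$ and $N'+\epsilon B'$. We know that their $2h$th powers vanish and that
\begin{equation}\label{eq:hyp}
\tr(Bq(N))=\tr(B'q(N'))\quad\text{for every polynomial }q .
\end{equation}
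There is nothing to prove if both blocks are empty. By symmetry, assume that $N$ has $r\ge1$ Jordan blocks and that $N'$ has at most $r$. Complete the list for $N'$ with blocks of order $0$.

Let $W=\mathcal O^r\oplus\mathcal O^r$. Let $e_1,\dots,e_r$ be the standard basis of $\mathcal O^r$, and put $e_0=e_{r+1}=0$. Apply Lemma~\ref{lem:half} to $N$ with
\[
\mathcal B_1=\{(e_j,e_j):1\le j\le r\},\quad \mathcal B_2=\{(0,e_j):1\le j\le r\},\quad \mathcal B_3=\emptyset,
\]
and to $N'$ with
\[
\mathcal B_1=\{(e_{j-1},e_j):1\le j\le r\},\quad \mathcal B_2=\{(e_j,0):1\le j<r\},\quad \mathcal B_3=\{(e_r,0)\}.
\]
The first chain has length $3h-1$ and the second has length at most $3h$. Following the first by the reverse of the second gives a real chain from $N$ to $N'$, of length $\ell\le6h-1$.

Let $Z$ be an endomorphism of this chain. By Lemma~\ref{lem:half}(i), its component on $W$ is $\mathcal O$-linear and preserves the four submodules
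\[
\{(y,y)\},\qquad 0\oplus\mathcal O^r,\qquad \mathcal O^r\oplus0,\qquad
E=\{(y,y'):y_i=y'_{i+1}\text{ for }1\le i<r\}.
\]
This is a classical indecomposable quadruple of subspaces \cite{GP}, taken over $\mathcal O$. The first three submodules force the component to be $(y,y')\mapsto(Ty,Ty')$ for some matrix $T$ over $\mathcal O$. Since $(e_j,e_{j+1})\in E$ for $0\le j\le r$, the fourth gives
\[
T_{i,j}=T_{i+1,j+1}\qquad(1\le i<r,\ 0\le j\le r),
\]
where $T_{i,0}=T_{i,r+1}=0$. Thus $T$ is a Toeplitz matrix whose first and last columns vanish off the diagonal. Hence $T=q(x)I$ for some polynomial $q$.

Applying Lemma~\ref{lem:half}(ii) to both halves and using \eqref{eq:hyp}, we obtain
\[
\tr(BZ_0)=\tr(Bq(N))=\tr(B'q(N'))=\tr(B'Z_\ell).
\]
By Lemma~\ref{lem:lift}, the real chain lifts to a chain from $N+\epsilon B$ to $N'+\epsilon B'$. An idle step, if needed, brings the length to $6h-1$. If the cores have order $t$, then every intermediate matrix has order at most $t+6hr\le6h\max(n,n')$.
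\end{proof}

The real chain in this proof depends only on $h$, $N$ and $N'$. The infinitesimal parts $B$ and $B'$ enter only on the right-hand side of the linear system in Lemma~\ref{lem:lift}. Taking $\wh A'$ to be the core of $\wh A$ gives the following result.

\begin{corollary}\label{cor:cep}
Consider $\wh A=A+\epsilon B$ with $\Ind(A)=m\ge1$ and dual index $k$. Assume that $\tau_j(\wh A)=0$ for $0\le j<m$. Then
\[
k\ \le\ c(\wh A)\ \le\ 6\lceil k/2\rceil-1\ \le\ 6m-1 .
\]
If $\wh A^{\ep}$ exists, then $k=m$, and $\wh A^{\ep}$ is given by \eqref{eq:formula} for a Cline chain of length at most $6\lceil m/2\rceil-1$.
\end{corollary}

\section{Lower bounds for the length}\label{sec5}

A real matrix of index $m$ needs exactly $m$ steps. We now show that a dual matrix may need about twice as many, even when its DCEPGI exists. The key fact is that a large matrix which differs from $\epsilon I$ by a term of small rank cannot be reduced to the empty matrix in four steps.

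\begin{lemma}\label{lem:four}
There is an absolute constant $\kappa$ with the following property. If $M+\epsilon M'\in\DR^{n\times n}$ is joined to the empty matrix by a chain of length $4$, then
\[
n\le\kappa\big(\rank M+\rank(M'-I)\big).
\]
\end{lemma}
\begin{proof}
Put $\rho=\rank M$ and $\rho'=\rank(M'-I)$. Write the factors as $F_i+\epsilon F_i'$ and $G_i+\epsilon G_i'$, and complexify. We have $V_4=0$, and the maps \eqref{eq:psi} satisfy $\Psi_0=M'$ and $\Psi_1=\Psi_2=\Psi_3=O$.

Put $S_0=\rg(M)$ and $S_i=G_iS_{i-1}$. Since $A_iG_i=G_iA_{i-1}$, each $S_i$ is invariant under $A_i$. Hence $F_iS_i=A_{i-1}S_{i-1}\subseteq S_{i-1}$. The quotients $\overline V_i=V_i/S_i$, with the induced maps, form a system $\overline V$ as in Lemma~\ref{lem:finite}. Moreover, $\dim S_i\le\rho$ and $\dim\overline V_0=n-\rho$.

Let $\pi_i\colon V_i\to\overline V_i$ be the quotient maps, and choose linear sections $\sigma_i$. For a map $X$ between two of the spaces $V_i$, write $\overline X=\pi X\sigma$ with the appropriate subscripts. The difference
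\[
\overline{XY}-\overline X\,\overline Y=\pi X(I-\sigma\pi)Y\sigma
\]
has rank at most $\rho$. Let $\Theta_i$ be the expression \eqref{eq:psi} formed from the barred factors. It contains at most four products, so it differs from $\overline{\Psi_i}$ by a map of rank at most $4\rho$. Therefore
\[
\Theta_0=I+E_0,\qquad \Theta_i=E_i\quad(1\le i\le3),\qquad \sum_{i=0}^3\rank E_i\le e:=16\rho+\rho' .
\]
By \eqref{eq:pair}, every endomorphism $Z$ of $\overline V$ satisfies
\begin{equation}\label{eq:obs}
\tr Z_0+\sum_{i=0}^3\tr(Z_iE_i)=0 .
\end{equation}

Let $U^1,\dots,U^s$ be the indecomposable systems of Lemma~\ref{lem:finite}, and let $d_\alpha$ be the total dimension of $U^\alpha$. Write $\overline V=\bigoplus_\alpha U^\alpha\otimes\mathbb C^{n_\alpha}$, and fix $\alpha$ with $U_0^\alpha\ne0$. The ranges of the $E_i$ have total dimension at most $e$. Hence their projections onto the summand $U^\alpha\otimes\mathbb C^{n_\alpha}$ lie in $U^\alpha\otimes Y$ for a subspace $Y\subseteq\mathbb C^{n_\alpha}$ with $\dim Y\le d_\alpha e$.

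Suppose that $n_\alpha>d_\alpha e$. Then some nonzero idempotent $Q$ on $\mathbb C^{n_\alpha}$ annihilates $Y$. Let $Z$ be $I\otimes Q$ on this summand and zero on the others. Then $Z_iE_i=O$ for all $i$, while $\tr Z_0>0$. This contradicts \eqref{eq:obs}.

Thus $n_\alpha\le d_\alpha e$ whenever $U^\alpha_0\ne0$, and $n-\rho\le e\sum_\alpha d_\alpha^2$. We may take $\kappa=1+16\sum_\alpha d_\alpha^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $m\ge2$ there is a dual matrix $\wh A=A+\epsilon B$ with $\Ind(A)=m$ such that $\wh A^{\ep}$ exists and
\[
4\lfloor m/2\rfloor+1\le c(\wh A)<\infty .
\]
The core of $\wh A$ can be prescribed arbitrarily.
\end{theorem}
\begin{proof}
Put $h=\lfloor m/2\rfloor$ and choose an integer $r>7\kappa$. Let $D=\diag(1,\dots,1,1-r)\in\R^{r\times r}$, so that $\tr D=0$. Define
\[
\wh K=\begin{bmatrix}O&I_r&&\\ &\ddots&\ddots&\\ &&O&I_r\\ \epsilon D&&&O\end{bmatrix}\in\DR^{hr\times hr},
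\qquad \wh N=J_m\oplus\wh K,
\]
with $\wh K=\epsilon D$ if $h=1$. Then $\wh K^h=\epsilon(I_h\otimes D)$ and $\wh K^{2h}=O$. Every positive power of $\wh K$ has trace zero.

Let $\wh A=\wh C\oplus\wh N$, where $\wh C$ is any invertible dual matrix. The standard part has index $m$, and $\wh N^m=O$. So $\wh A^{\ep}$ exists by Lemma~\ref{lem:cep}, and $c(\wh A)<\infty$ by \eqref{eq:tau} and Theorem~\ref{thm:term}.

Suppose that $c(\wh A)\le4h$. By Lemma~\ref{lem:inv}, a chain of length $4h$ joins $\wh N$ to the empty matrix. Divide it into four parts of length $h$ and apply \eqref{eq:se} to each part. This gives a chain of length $4$ from
\[
\wh N^h=J_m^h\oplus\epsilon(I_h\otimes D)=M+\epsilon M'
\]
to the empty matrix. Here $\rank M\le m$ and $\rank(M'-I)\le m+h$. Since $m\le3h$, Lemma~\ref{lem:four} gives
\[
hr\le\kappa(2m+h)\le7\kappa h,
\]
contrary to the choice of $r$.
\end{proof}

\begin{corollary}\label{cor:five}
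In each of the following classes of dual matrices $\wh A=A+\epsilon B$, the largest finite value of $c(\wh A)$ is exactly $5$:
\begin{enumerate}
\item[\rm(i)] the matrices with $\Ind(A)=2$ whose DCEPGI exists;
\item[\rm(ii)] all matrices with $\Ind(A)=1$.
\end{enumerate}
\end{corollary}
\begin{proof}
In both classes the dual index is at most $2$. So a finite value of $c(\wh A)$ is at most $5$, by Theorem~\ref{thm:term} and Corollary~\ref{cor:cep}. In (i), the value $5$ is attained by Theorem~\ref{thm:lower}. In (ii), it is attained by $\epsilon\diag(1,\dots,1,1-r)$ for $r>\kappa$, by Lemma~\ref{lem:four}.
\end{proof}

\section{Conclusion}\label{sec6}

Cline's method extends to a dual matrix exactly when the traces $\tau_j$ vanish, and it then produces the DCEPGI whenever that inverse exists. For such matrices of index $m\ge2$, the largest number of steps needed lies between $4\lfloor m/2\rfloor+1$ and $6\lceil m/2\rceil-1$. In particular, it equals five when $m=2$.

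The following problems remain open.
\begin{itemize}
\item Determine the exact worst case for $m\ge3$.
\item Decide whether a bound depending only on $m$ holds for chains along which the order never increases.
\item Find bounds independent of the order for matrices over $\R[\epsilon]/(\epsilon^d)$ with $d\ge3$, where the lifting equations are no longer linear.
\end{itemize}

\end{document}
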